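# A Short Correctness Proof for Projecting Probabilistic Actions on Interval Mass Assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

Doan (1996) models an uncertain world with an interval mass assignment and gives a rule for projecting actions on it. The main theorem of that paper says that the projected assignment represents every distribution the action can produce. The published route to this theorem divides each mass among individual states, which takes a theorem of the marriage type, and then rearranges the resulting tree. We give a short, self-contained proof that does neither. A distribution is represented by an interval mass assignment exactly when it lies between two explicit sums of interval endpoints, and the projection rule preserves these two bounds term by term. As in the original model, distributions are discrete and intervals are closed. The state space and the number of branches may be infinite.

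## Introduction

A planner that discards plans on the basis of expected utility bounds needs a guarantee that its projections never lose a possible outcome. In the *interval mass assignment (IMA)* framework this guarantee is Theorem 1 of (Doan 1996), whose proof is deferred there to a thesis.

The theorem is an existence statement. Given an outcome distribution, one must find masses that lie in the projected intervals, sum to one, and are consistent with that distribution. The natural way to find them is to divide every pre-action mass among its states, follow the pieces through the action, and regroup them. Consistency, however, is defined by inequalities, and the fact that these inequalities permit such a division is a weighted form of Hall's marriage theorem. Ha and Haddawy (1996) take this route for finite state spaces, and do the regrouping with a calculus of operations on trees.

The contribution of this paper is a proof in which no mass is divided or followed through the action. It uses one lemma, which does not mention actions: membership in the set represented by an IMA is equivalent to a lower and an upper bound on the probability of each event. The lemma is proved by starting all masses at their lower endpoints and raising them as far as possible. The theorem then follows from one chain of inequalities. No outside result is used, except for Zorn's lemma when there are infinitely many branches.

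The next section recalls the world model and proves the lemma. We then recall the action model, prove the theorem, and extend it to plans. The last section compares the proof with earlier work and gives the sources of its ideas.

## World Model

The definitions are those of (Doan 1996). The state space $\Omega$ is an arbitrary set. A probability distribution $P$ on it satisfies $P(A)=\sum_{b\in A}P(b)$ for all $A\subseteq\Omega$. A *mass assignment* is a function $m:2^\Omega\to[0,1]$ with $m(\emptyset)=0$ and $\sum_F m(F)=1$. The distribution $P$ is *consistent* with $m$ if

$$\sum_{F\subseteq A}m(F)\le P(A)\qquad\text{for all }A\subseteq\Omega .$$

An IMA $M$ gives each $F\subseteq\Omega$ a closed interval $M(F)=[M^-(F),M^+(F)]$, whose endpoints Doan writes as $\min M(F)$ and $\max M(F)$. Its *branches* correspond to the sets with $M^+(F)>0$. For a mass assignment $m$, we write $m\in M$ if $m(F)\in M(F)$ for all $F$. The set of distributions consistent with $m$ is $\wp(m)$, and $\wp(M)=\bigcup_{m\in M}\wp(m)$.

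Because sums of intervals can extend beyond 1, we allow endpoints in $[0,\infty]$, with $0\cdot\infty=0$. Intersecting the intervals of $M$ with $[0,1]$ does not change the mass assignments in $M$.

Say that $F$ *meets* $A$ if $F\cap A\ne\emptyset$, and put

$$L_M(A)=\sum_{F\subseteq A}M^-(F),\qquad U_M(A)=\sum_{F\text{ meets }A}M^+(F).$$

These two sums describe $\wp(M)$ completely.

**Lemma 1** *A distribution $P$ belongs to $\wp(M)$ if and only if*

$$L_M(A)\le P(A)\le U_M(A)\qquad\text{for all }A\subseteq\Omega. \tag{1}$$

*Proof.* Suppose $P$ is consistent with $m\in M$. Consistency at $A$ and at $\Omega\setminus A$ gives

$$\sum_{F\subseteq A}m(F)\le P(A)\le\sum_{F\text{ meets }A}m(F), \tag{2}$$

which implies (1).

Conversely, assume (1). Call a function $m$ *admissible* if $m(F)\in M(F)$ for all $F$ and the slack

$$s(A)=P(A)-\sum_{F\subseteq A}m(F)$$

is nonnegative for all $A$. By the left half of (1), $M^-$ is admissible. Take a pointwise maximal admissible $m$.[1] Since $s(\emptyset)\ge0$ forces $m(\emptyset)=0$, we need only show that the masses sum to one, that is, $s(\Omega)=0$.

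Let $r(F)=\inf_{A\supseteq F}s(A)$. This is the amount that can be added to $m(F)$ without making a slack negative. The function $r$ is monotone and satisfies $0\le r\le P$. It is also subadditive, because

$$s(A\cup A')\;\le\; s(A\cup A')+s(A\cap A')\;\le\; s(A)+s(A').$$

In the second inequality the $P$ terms agree, and each $m(F)$ is subtracted at least as often on the left as on the right.

Let $Z$ be the union of the sets $F$ with $m(F)<M^+(F)$. By maximality $r$ vanishes on each of these sets, and hence on each singleton in $Z$. So $r(Z)\le r(Z\setminus K)\le P(Z\setminus K)$ for every finite $K\subseteq Z$. As $P$ is discrete, $r(Z)=0$.

If $A\supseteq Z$, every $F$ that meets $\Omega\setminus A$ has $m(F)=M^+(F)$. The right half of (1) therefore gives

$$s(\Omega)-s(A)=P(\Omega\setminus A)-U_M(\Omega\setminus A)\le0 .$$

Taking the infimum over these $A$ yields $0\le s(\Omega)\le r(Z)=0$. ∎

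For example, let $\Omega=\{1,2,3\}$ and $P=(0.3,\,0.2,\,0.5)$, and let $M$ give the interval $[0.2,0.8]$ to each of $\{1,2\}$ and $\{2,3\}$. Then (1) holds. Starting from $0.2$, the first mass rises to $0.5$, where the slack of $\{1,2\}$ runs out. The second then rises to $0.5$, and the total is one.

[1] With finitely many branches, start from $M^-$ and raise each mass in turn as far as admissibility allows. One pass suffices, since slacks only decrease. In general, use Zorn's lemma: the pointwise supremum of a nonempty chain of admissible functions is admissible, because the intervals are closed and each constraint $s(A)\ge0$ can be checked on finite subsums.

## Action Model

**Action Syntax** An action $\mathsf a$ has conditions $c_i$ that partition $\Omega$. Under condition $c_i$ it has effects $E_{ij}:\Omega\to2^\Omega$ with probability intervals $I_{ij}=[\ell_{ij},u_{ij}]$. For $C\subseteq\Omega$, let $E_{ij}(C)=\bigcup_{b\in C}E_{ij}(b)$. The IMA $M_{iC}$ places the interval $I_{ij}$ on the set $E_{ij}(C)$, adding intervals when these sets coincide:

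$$M_{iC}(F)=\sum_{j:\,E_{ij}(C)=F}I_{ij}.$$

We write $M_{ib}$ when $C=\{b\}$.

**Action Semantics** The set $exec(\mathsf a,P_{pre})$ consists of all distributions

$$P_{post}(A)=\sum_b P_{pre}(b)\,P_b(A),\qquad\text{where }P_b\in\wp(M_{ib})\text{ for }b\in c_i. \tag{3}$$

For a set $\wp$ of distributions, $exec(\mathsf a,\wp)$ is the union of the sets $exec(\mathsf a,P)$ over $P\in\wp$.

**Projecting Actions** Let $P_I(c_i|B)$ be $0$ if $B$ misses $c_i$. If $B$ meets $c_i$, let it be $1$ when $B\subseteq c_i$ and $[0,1]$ otherwise.

**Projection Rule 1 (Doan 1996)** *The projection of $\mathsf a$ on $M_{pre}$ is*

$$M_{post}(F)=\sum_{B\subseteq\Omega}M_{pre}(B)\cdot\Big(\sum_iP_I(c_i|B)\cdot M_{i(B\cap c_i)}(F)\Big). \tag{4}$$

The intervals are nonnegative, so they are added and multiplied endpoint by endpoint. Thus each triple $(B,i,j)$, a path in the projection tree, contributes $M_{pre}(B)\cdot P_I(c_i|B)\cdot I_{ij}$ to the set $E_{ij}(B\cap c_i)$.

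We can now prove that the rule loses no outcome.

**Theorem 1 (Doan 1996)** *Let $P_{pre}\in\wp(M_{pre})$ and $P_{post}\in exec(\mathsf a,P_{pre})$, and let $M_{post}$ be given by (4). Then $P_{post}\in\wp(m_{post})$ for some mass assignment $m_{post}\in M_{post}$. Consequently $exec(\mathsf a,\wp(M_{pre}))\subseteq\wp(M_{post})$.*

*Proof.* Fix $A\subseteq\Omega$, and let

$$S_{ij}=\{b\in c_i: E_{ij}(b)\subseteq A\},\qquad T_{ij}=\{b\in c_i:E_{ij}(b)\text{ meets }A\}.$$

We claim that

$$
\begin{aligned}
L_{M_{post}}(A)&=\sum_{i,j}\ell_{ij}\,L_{M_{pre}}(S_{ij})\le\sum_{i,j}\ell_{ij}\,P_{pre}(S_{ij})\le P_{post}(A)\\
&\le\sum_{i,j}u_{ij}\,P_{pre}(T_{ij})\le\sum_{i,j}u_{ij}\,U_{M_{pre}}(T_{ij})=U_{M_{post}}(A).
\end{aligned}
$$

The two equalities are read off from (4).[2] The triple $(B,i,j)$ contributes $\ell_{ij}M^-_{pre}(B)$ to $L_{M_{post}}(A)$ if $B\subseteq c_i$ and $E_{ij}(B)\subseteq A$, that is, if $B\subseteq S_{ij}$. It contributes $u_{ij}M^+_{pre}(B)$ to $U_{M_{post}}(A)$ if $E_{ij}(B\cap c_i)$ meets $A$, that is, if $B$ meets $T_{ij}$. All other contributions are zero.

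The two outer inequalities are (1) for $P_{pre}$. For the two inner ones, (1) applied to $P_b\in\wp(M_{ib})$, where $b\in c_i$, says

$$\sum_{j:\,b\in S_{ij}}\ell_{ij}\;\le\;P_b(A)\;\le\sum_{j:\,b\in T_{ij}}u_{ij}.$$

Multiply by $P_{pre}(b)$, sum over $b$, and use (3). This proves the claim, and Lemma 1 gives $P_{post}\in\wp(M_{post})$. ∎

[2] The set $B=\emptyset$ contributes to neither equality, whatever value is given to $P_I(c_i|\emptyset)$. Indeed $M^-_{pre}(\emptyset)=0$ because $\wp(M_{pre})$ is nonempty, and $E_{ij}(\emptyset)$ meets no set.

## Plan Model

**Projecting Plans** A plan $p=\mathsf a_1\cdots\mathsf a_n$ is executed, and projected, one action at a time. Let $M_0=M_{pre}$, and let $M_k$ be the projection of $\mathsf a_k$ on $M_{k-1}$. Theorem 1 gives $exec(\mathsf a_k,\wp(M_{k-1}))\subseteq\wp(M_k)$. Since $exec(\mathsf a,\cdot)$ preserves inclusion, induction gives $exec(p,\wp(M_{pre}))\subseteq\wp(M_n)$.

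## Related Work and Discussion

The closest earlier argument is that of Ha and Haddawy (1996), whose framework is developed further in (Ha *et al.* 1998). For finite $\Omega$ it yields Theorem 1 in three stages:

1. A consistent distribution is written as a mixture of distributions on the focal sets (their Theorem 1).
2. A projection rule for trees is shown to be correct by way of two intermediate rules. This uses lemmas on monotonicity, star merging, branch merging, flattening, convex hulls, and the effect of an action on a mixture (their Lemmas 1–6 and Theorem 2).
3. The projected tree is flattened into an IMA.

The first stage is the finite case of Strassen's coupling theorem (Strassen 1965). Koperberg (2022) gives an elementary proof of it and shows its equivalence with Hall's theorem. If that theorem is taken as given, the later stages can be condensed into an averaging argument, but a self-contained proof along these lines must still establish it.

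The proof above omits the coupling theorem and the regrouping. Lemma 1 chooses one number for each focal set, and a number once raised is never lowered, so no augmenting paths or induction on subproblems are needed. For an ordinary mass assignment, the case with which the coupling theorem is concerned, Lemma 1 merely restates the definition of consistency. The same proof also covers infinite state spaces. This comparison is with the argument as presented in (Ha & Haddawy 1996). We have not been able to consult the thesis cited in (Doan 1996) or the proofs in (Ha *et al.* 1998).

The tree approach does give more in another direction. It justifies the tighter rules of (Ha & Haddawy 1996) and (Doan & Haddawy 1996), which keep the projection tree unflattened. Our proof takes advantage of the flattening in (4), and we make no claim about those rules.

The ingredients of our proof are classical. Taking a maximal feasible vector and uniting the sets without slack is the standard argument for polymatroids (Edmonds 1970; Schrijver 2003, Chapter 44). That lower and upper bounds can be tested separately is known in that subject as the linking property (Frank & Tardos 1988). For finite $\Omega$, Lemma 1 can be derived from that theory, and we do not claim it as a new polyhedral fact. The sums $L_M$ and $U_M$ occur in Denœux's (1999) bounds for interval-valued belief structures and, for singleton focal sets, in (de Campos, Huete, & Moral 1994). The sets $S_{ij}$ and $T_{ij}$ are Dempster's (1967) lower and upper inverse images. What we add is the observation that rule (4) transforms $L_M$ and $U_M$ by two exact identities, which reduces its correctness to Lemma 1.

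Finally, the theorem is unaffected by two changes of convention that a reader might prefer.

**Clipping Before Multiplying** Suppose the endpoints of $M_{i(B\cap c_i)}$ are capped at 1 before they enter (4). This cannot increase $L_{M_{post}}$, so only the upper bound needs checking. Let $P_{pre}$ be consistent with $m\in M_{pre}$, and let $f_i(b)$ be $P_b(A)$ on $c_i$ and zero elsewhere. Apply the right half of (2) to the sets $\{f_i>t\}$ and integrate over $t\in[0,1]$ to get

$$\sum_bP_{pre}(b)f_i(b)\le\sum_{B\text{ meets }c_i} m(B)\sup_Bf_i .$$

Here $\sup_Bf_i\le\min\{1,U_{M_{i(B\cap c_i)}}(A)\}$, which is at most the value of $U_{M_{i(B\cap c_i)}}(A)$ after capping. Summing over $i$ gives $P_{post}(A)\le U_{M_{post}}(A)$ again.

**Open Intervals** Ha and Haddawy allow intervals that are not closed, with $\Omega$ finite. In that setting the hypotheses of Theorem 1 are witnessed by finitely many numbers from each interval. Replacing each interval by a closed subinterval that contains those numbers preserves the hypotheses and can only shrink $M_{post}$, so the closed case applies.
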